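\documentclass[onecolumn,letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE\bf A short proof of an incremental input-to-state stability
condition for a class of recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the sufficient condition of D'Amico, La Bella,
and Farina for the incremental input-to-state stability of discrete-time
recurrent neural networks whose activations are globally Lipschitz or equal to
the identity. The condition is a Lyapunov inequality with a structured matrix.
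The proof consists of one entrywise comparison, the triangle inequality, and a
geometric sum. It covers the full statement, invokes no Lyapunov theorem, and
provides an explicit decay rate and input gain. The same argument applies to any
norm that is monotone in the nonlinear coordinates. In that form the condition is
strictly weaker, and it is necessary and sufficient for the property to hold,
with unconstrained inputs, for all input matrices and all activations with the
prescribed Lipschitz constants and identity components.
\end{abstract}

\begin{IEEEkeywords}
Recurrent neural networks, incremental stability, contraction, monotone norms.
\end{IEEEkeywords}

\bigskip
Recurrent neural networks (RNNs) serve in control both as models learned from
plant data and as controllers \cite{bonassi}. In either role, the network should
forget its initialization, and nearby inputs should produce nearby states.
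\textit{Incremental input-to-state stability} ($\delta$ISS) expresses these two
requirements in a single inequality \cite{angeli,bayer}.

D'Amico, La Bella, and Farina \cite[Theorem 2]{damico} showed that, for networks
combining Lipschitz and identity activations, $\delta$ISS follows from a Lyapunov
inequality whose unknown is diagonal on the nonlinear states and unrestricted on
the linear ones. Their results on interconnections and on controller design rest
on this theorem. The purpose of the present paper is to derive it in a few lines,
directly from the definition of $\delta$ISS.

\subsection{State of the art and contribution}
Diagonal Lyapunov matrices are a classical tool for systems with element-wise
nonlinearities, e.g., digital filters with overflow \cite{mills,kaszkurewicz}.
For echo state networks, Jaeger \cite{jaeger} obtained the convergence of two
trajectories with a common input from a contraction in the Euclidean norm.
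Buehner and Young \cite{buehner} refined this by means of diagonally weighted
norms, and the resulting condition is expressed as diagonal Schur stability in
\cite{yildiz}. Diagonal contraction metrics are also used in \cite{revay}. More
recently, Gokhale \textit{et al.} \cite{gokhale} recovered the diagonal
condition, for constant inputs, through incremental multipliers and the S-lemma.

The theorem in \cite{damico} goes further in two respects: the Lyapunov matrix may
have a full block, and the two trajectories may have different inputs. Its proof
establishes a dissipation inequality for a quadratic function and then appeals to
a $\delta$ISS Lyapunov theorem \cite{tran}.

In this work we show that a single comparison of two vectors accounts for the
nonlinear states, the linear states, and the input together. The idea of
contracting in a weighted norm is that of \cite{jaeger,buehner}, which are the
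closest earlier arguments, and summing the input terms as a geometric series is
standard (see, e.g., \cite{jiang}). We claim no novelty for these ingredients.
The contribution is a proof of the whole theorem that needs nothing else; we are
not aware of an equally short one in the literature. As a by-product, we show
that the argument also works for non-quadratic norms, where it characterizes
$\delta$ISS over all admissible activations and input matrices.

\subsection{Paper outline}
Section \ref{sec:problem} describes the networks under study. Section
\ref{sec:main} contains the theorem, its complete proof, and a comparison with
earlier arguments. Section \ref{sec:norms}, on which that proof does not depend,
deals with non-quadratic norms. Section \ref{sec:conclusions} closes the paper.

\subsection{Notation and basic definitions}
We write $v_i$ and $p_{ij}$ for the entries of a vector $v$ and a matrix $P$, and
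$I_n$ for the identity matrix. The symbol $\|\cdot\|$ stands for the Euclidean
norm and for the matrix norm it induces. Positive and negative definiteness are
written $\succ0$ and $\prec0$. For $P=P^T\succ0$, with extreme eigenvalues
$\lambda_{min}(P)$ and $\lambda_{max}(P)$, the norm $\|v\|_P=\sqrt{v^TPv}$
satisfies
\begin{equation}\label{eq:equiv}
\sqrt{\lambda_{min}(P)}\,\|v\|\leq\|v\|_P\leq\sqrt{\lambda_{max}(P)}\,\|v\|\,.
\end{equation}
For two trajectories $x_1,x_2$ of a discrete-time system, driven by inputs
$u_1,u_2$, we set $\delta x=x_1-x_2$, $\delta u=u_1-u_2$, and
$\|\delta u\|_\infty=\sup_{k\geq0}\|\delta u(k)\|$.

\begin{definition}[Comparison functions]
The class $\mathcal{K}$ consists of the continuous, strictly increasing maps of
$\mathbb{R}_{\geq0}$ into itself that vanish at $0$, and $\mathcal{K}_\infty$ of
its unbounded members. We write $\beta\in\mathcal{KL}$ when
$\beta(\cdot,k)\in\mathcal{K}$ for each integer $k\geq0$ and $\beta(s,\cdot)$
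decreases strictly to $0$ for each $s>0$.
\end{definition}

\begin{definition}[$\delta$ISS \cite{bayer}]\label{def:diss}
A system is $\delta$ISS when, for some $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal{K}_\infty$, every pair of trajectories satisfies
\begin{equation*}
\|\delta x(k)\|\leq\beta(\|\delta x(0)\|,k)+\gamma(\|\delta u\|_\infty)
\qquad\text{for all }k\geq0\,.
\end{equation*}
\end{definition}
The requirement is void if $\|\delta u\|_\infty=\infty$. Initial states and inputs
are unconstrained throughout, so the estimates below remain valid on any smaller
admissible sets.

\section{Problem statement}\label{sec:problem}
As in \cite{damico}, the state $x(k)\in\mathbb{R}^n$ evolves under the input
$u(k)\in\mathbb{R}^m$ according to
\begin{equation}\label{eq:sys}
x(k+1)=f(Ax(k)+Bu(k))\,,
\end{equation}
with $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, and
$f(v)=\begin{bmatrix}f_1(v_1)&\dots&f_n(v_n)\end{bmatrix}^T$. The output equation
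has no bearing on $\delta$ISS and is omitted. Let $\cL\subseteq\{1,\dots,n\}$
collect the indices $i$ for which $f_i$ is not the identity.

\begin{assum}\label{ass:lip}
For each $i\in\cL$, a constant $L_{pi}\geq0$ is given such that
$|f_i(s)-f_i(t)|\leq L_{pi}|s-t|$ for all $s,t\in\mathbb{R}$.
\end{assum}

We put $L_{pi}=1$ for $i\notin\cL$, and
\begin{equation*}
W=\text{diag}(L_{p1},\dots,L_{pn})\,,\qquad\At=WA\,,\qquad\Bt=WB\,.
\end{equation*}
The activations need not be monotone, differentiable, bounded, or zero at the
origin. It is shown in \cite{damico} that echo state networks and shallow neural
autoregressive models can be written in the form \eqref{eq:sys}.

\section{A short proof of the sufficient condition for incremental input-to-state
stability of RNNs}\label{sec:main}
The following is \cite[Theorem 2]{damico}, supplemented with an explicit estimate.

\begin{theorem}\label{th:main}
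Under Assumption \ref{ass:lip}, suppose that a matrix $P=P^T\succ0$ satisfies
\begin{subequations}\label{eq:cond}
\begin{gather}
p_{ij}=p_{ji}=0\quad\text{whenever }i\in\cL\text{ and }j\neq i\,,
\label{eq:structure}\\
\At^TP\At-P\prec0\,.\label{eq:lyap}
\end{gather}
\end{subequations}
Then system \eqref{eq:sys} is $\delta$ISS. More precisely, there is
$\rho\in(0,1)$ with $\|\At v\|_P\leq\rho\|v\|_P$ for all $v$. For any such $\rho$,
and with $\kappa=\sqrt{\lambda_{max}(P)/\lambda_{min}(P)}$, every pair of
trajectories satisfies
\begin{equation}\label{eq:bound}
\|\delta x(k)\|\leq\kappa\rho^k\|\delta x(0)\|
+\frac{\kappa\|\Bt\|}{1-\rho}\,\|\delta u\|_\infty\qquad\text{for all }k\geq0\,.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:lyap}, $\|\At v\|_P<1$ on the compact set $\{v:\|v\|_P=1\}$, so
$\rho$ exists. By \eqref{eq:structure},
\begin{equation}\label{eq:split}
\|v\|_P^2=\sum_{i\in\cL}p_{ii}v_i^2+\sum_{i,j\notin\cL}p_{ij}v_iv_j\,,
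\qquad p_{ii}>0\,.
\end{equation}
Compare $\delta x(k+1)$ with $W(A\,\delta x(k)+B\,\delta u(k))$. Outside $\cL$
their entries are equal, since $f_i$ is the identity. On $\cL$ the entries of the
former are no larger in modulus, by Assumption \ref{ass:lip}. Hence
\eqref{eq:split} and the triangle inequality give
\begin{equation}\label{eq:step}
\|\delta x(k+1)\|_P\leq\|\At\,\delta x(k)+\Bt\,\delta u(k)\|_P
\leq\rho\|\delta x(k)\|_P+\|\Bt\,\delta u(k)\|_P\,.
\end{equation}
Iterating and bounding the geometric sum,
\begin{equation*}
\|\delta x(k)\|_P\leq\rho^k\|\delta x(0)\|_P
+\frac{1}{1-\rho}\,\sup_{j\geq0}\|\Bt\,\delta u(j)\|_P\,,
\end{equation*}
and \eqref{eq:equiv} turns this into \eqref{eq:bound}. Thus Definition
\ref{def:diss} holds with $\beta(s,k)=\kappa\rho^ks$ and
$\gamma(s)=\kappa(1+\|\Bt\|)s/(1-\rho)$, where the added $1$ covers the case
$\Bt=0$.
\end{proof}

In words, \eqref{eq:lyap} makes the linear map $\At$ a contraction, while
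\eqref{eq:structure} ensures that the activations never separate two states more
than the linear map $W$ does. Neither term in \eqref{eq:bound} can be reduced in
general. For the scalar system $x(k+1)=\rho x(k)+u(k)$, the first is attained when
$\delta u=0$, and the second is approached as $k\to\infty$ when $\delta u$ is
constant.

\subsection{Comparison with the proof in \cite{damico}}
The original proof works with the squared distance $\|\delta x\|_P^2$. It has three
stages, none of which has to be carried out above.
\begin{enumerate}
\item The increment $\delta x(k+1)$ is written as a linear term plus a remainder.
The quadratic form is expanded, and the terms containing the remainder are
factored as $q^TPr$. The auxiliary vectors $q$ and $r$ are then computed entry by
entry to show that $q^TPr\leq0$. The outcome is equivalent to the first inequality
in \eqref{eq:step}, which here is read off from \eqref{eq:split}.
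\item The cross term between state and input is removed by Young's inequality. Its
parameter $\tau$ must be small enough that $P-(1+\tau^2)\At^TP\At\succ0$. Since the
norm in \eqref{eq:step} is not squared, no cross term or parameter arises.
\item The dissipation inequality is converted into a bound on trajectories by the
Lyapunov theorem of \cite{tran}. Here a scalar linear recursion is summed, which
also yields the constants in \eqref{eq:bound}.
\end{enumerate}

\subsection{Comparison with the contraction arguments in \cite{buehner} and
\cite{gokhale}}
For $\cL=\{1,\dots,n\}$, $W=I_n$, and $\delta u=0$, inequality \eqref{eq:step}
reduces to the contraction in a diagonally weighted norm used in \cite{buehner}.
The corresponding result of \cite[Theorem 5 and Lemma 6]{gokhale} is reached by
writing the network as a Lur'e system, introducing a diagonal multiplier, applying
the S-lemma, and reducing the resulting block matrix inequality to diagonal Schur
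stability. The general Lur'e criterion \cite[Lemma 3]{gokhale} can also accommodate
linear states. To deduce Theorem \ref{th:main} from it, however, one must still
choose the multiplier, verify the block inequality, and add an estimate for the
input.

Note that Theorem \ref{th:main} does not follow from the diagonal condition by
regarding the identity as one more Lipschitz activation. If $P\succ0$ is diagonal,
the $i$-th diagonal entry of $\At^TP\At-P$ is at least
$p_{ii}(\widetilde{a}_{ii}^{\,2}-1)$. A diagonal $P$ therefore never exists when
$\widetilde{a}_{ii}=1$, as happens for the integrator states in the control schemes
of \cite{damico}.

\section{$\delta$ISS of RNNs with non-quadratic norms}\label{sec:norms}
The proof of Theorem \ref{th:main} uses \eqref{eq:split} only through the following
property, a partial version of the monotonicity studied in \cite{bauer}.

\begin{definition}[$\cL$-monotone norm]\label{def:mono}
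A norm $N$ on $\mathbb{R}^n$ is $\cL$-monotone when $N(v)\leq N(w)$ for all $v,w$
such that $|v_i|\leq|w_i|$ for $i\in\cL$ and $v_i=w_i$ for $i\notin\cL$.
\end{definition}

Once all such norms are allowed, the argument loses nothing at the level of the
whole class of networks.

\begin{proposition}\label{prop:exact}
Fix $A$, $\cL$, and $W$. With unconstrained initial states and inputs, the following
statements are equivalent.
\begin{enumerate}
\item[(i)] There are an $\cL$-monotone norm $N$ and $\rho\in(0,1)$ such that
$N(\At v)\leq\rho N(v)$ for all $v$.
\item[(ii)] System \eqref{eq:sys} is $\delta$ISS for every $m$, every
$B\in\mathbb{R}^{n\times m}$, and every $f$ satisfying Assumption \ref{ass:lip} with
the given $\cL$ and $W$.
\item[(iii)] System \eqref{eq:sys} is $\delta$ISS for $B=I_n$ and
$f_i(s)=L_{pi}|s|$, $i\in\cL$.
\end{enumerate}
\end{proposition}
\begin{proof}
The argument is given in the Appendix.
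\end{proof}

Necessity of (i) is not asserted for other individual networks, e.g., a given network
with $\tanh$ activations. The norm in the Appendix is built from matrix products, a
device that goes back to \cite{rota} and is familiar from the stability theory of
difference inclusions \cite{molchanov}. For $\cL=\{1,\dots,n\}$, the infimum of the
induced norm of a matrix over all monotone norms is characterized in
\cite{friedland}.

The following example satisfies (i) although \eqref{eq:cond} has no solution. Its
rank-two construction is patterned on examples of the gap between the structured
singular value and its upper bound \cite{packard}. Let $n=4$, $\cL=\{1,2,3,4\}$,
$W=I_4$, $c=1/\sqrt2$, and
\begin{equation*}
A=\frac12\begin{bmatrix}1&1&0&0\\0&0&1&1\\c&c&c&c\\c&c&-c&-c\end{bmatrix},\qquad
N(v)=\sqrt{(|v_1|+|v_2|)^2+(|v_3|+|v_4|)^2}\,.
\end{equation*}
The norm $N$ is $\cL$-monotone. Let $a$ be the larger and $b$ the smaller of
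$|v_1+v_2|$ and $|v_3+v_4|$. Since $2ab\leq a^2/2+2b^2$,
\begin{equation*}
4N(Av)^2=(a+b)^2+2a^2\leq\tfrac72(a^2+b^2)\leq\tfrac72N(v)^2\,,
\end{equation*}
so (i) holds with $\rho=\sqrt{7/8}$. On the other hand, \eqref{eq:structure} forces
$P$ to be diagonal. The matrix $A$ maps $g=(1,1,0,0)^T$ to $(1,0,c,c)^T$ and
$h=(0,0,1,1)^T$ to $(0,1,c,-c)^T$. Therefore
\begin{equation*}
\|Ag\|_P^2+\|Ah\|_P^2=\sum_{i=1}^4p_{ii}=\|g\|_P^2+\|h\|_P^2\,,
\end{equation*}
which is incompatible with \eqref{eq:lyap}.

\section{Conclusions}\label{sec:conclusions}
The $\delta$ISS condition of \cite{damico} has been proved, under its original
hypotheses and with explicit constants, from the one-step estimate \eqref{eq:step}.
The structure imposed on $P$ serves only to make $\|\cdot\|_P$ monotone in the
nonlinear coordinates. Admitting every norm with this property gives a strictly
weaker condition, which is exact when the activations, the input matrix, and the
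inputs range over the whole class. The quadratic condition keeps the practical
advantage of being a linear matrix inequality in $P$; the numerical search for
non-quadratic norms has not been addressed here.

\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{prop:exact}]
Assume (i). The entrywise comparison in the proof of Theorem \ref{th:main} and
Definition \ref{def:mono} give \eqref{eq:step} with $N$ in place of $\|\cdot\|_P$.
Choose $c_1,c_2>0$ with $c_1\|v\|\leq N(v)\leq c_2\|v\|$ for all $v$. The same
iteration yields \eqref{eq:bound} with $\kappa=c_2/c_1$, and (ii) follows. Statement
(iii) is a special case of (ii).

Now assume (iii), with $\beta$ as in Definition \ref{def:diss}. Let $\cS$ be the
finite group of diagonal matrices whose $i$-th diagonal entry is $\pm1$ for
$i\in\cL$ and $1$ otherwise. For $k\geq0$, define the seminorm
\begin{equation*}
N_k(v)=\max_{S_0,\dots,S_k\in\cS}\|(S_k\At)\cdots(S_1\At)S_0v\|\,.
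\end{equation*}
Then $N_0(v)=\|v\|$, $N_k(Sv)=N_k(v)$ for $S\in\cS$, and
$N_k(\At v)\leq N_{k+1}(v)$.

Firstly, we realize each product in this maximum by a pair of trajectories. Fix $v$
with $\|v\|=1$ and $S_0,\dots,S_k\in\cS$, and start from $x_1(0)=S_0v$ and
$x_2(0)=0$. At each time $j<k$, apply to both trajectories the input
$u(j)=t_jS_{j+1}(1,\dots,1)^T$, where $t_j$ exceeds the modulus of every entry of
$Ax_1(j)$ and $Ax_2(j)$. Set $u(j)=0$ for $j\geq k$. For $j<k$ and $l=1,2$, the
entries of $Ax_l(j)+u(j)$ have the signs prescribed by $S_{j+1}$, so that
\begin{equation*}
x_l(j+1)=S_{j+1}W(Ax_l(j)+u(j))\,,\qquad\text{hence}\qquad
\delta x(j+1)=S_{j+1}\At\,\delta x(j)\,.
\end{equation*}
As $\delta u=0$ and $\|\delta x(0)\|=1$, we have $\|\delta x(k)\|\leq\beta(1,k)$. By
homogeneity, $N_k(v)\leq\beta(1,k)\|v\|$ for all $v$.

Secondly, choose $K\geq1$ with $\beta(1,K)<1$, and let $N=N_0+\dots+N_{K-1}$. This is
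a norm, and for $v\neq0$
\begin{equation*}
N(\At v)\leq N_1(v)+\dots+N_K(v)=N(v)-\|v\|+N_K(v)<N(v)\,.
\end{equation*}
Compactness of the unit sphere of $N$ provides $\rho\in(0,1)$ as in (i).

Finally, let $v,w$ be as in Definition \ref{def:mono}. Then $v$ belongs to the box
with vertices $Sw$, $S\in\cS$, and is thus a convex combination of them. Since
$N(Sw)=N(w)$ for every $S\in\cS$, convexity gives $N(v)\leq N(w)$. Hence $N$ is
$\cL$-monotone, and (i) holds.
\end{proof}

\end{document}
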